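# Graphical Bandits with Corrupted Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with a feedback graph in which some side observations are lies. Known robust algorithms limit the adversary through a total corruption budget, and one edge that is always wrong exceeds every sublinear budget. We instead let each arm have up to $f$ unknown neighbors that may misreport its reward in every round. We show that the role of the independence number passes to $\alpha_f$, the size of the largest induced subgraph of maximum degree at most $f$. For stochastic rewards with minimum gap $\Delta$ and an additional corruption level $C$, we obtain $\tilde O(\alpha_f/\Delta)+O(C)$ regret. For arbitrary rewards, a polynomial-time algorithm attains $\tilde O(\sqrt{\alpha_fT})$ regret over $T$ rounds. When $f$ is unknown, $\tilde O(B+\alpha_fT/B)$ regret is attainable for all $f$ at once, where $B$ is chosen by the learner. Lower bounds show that, on every graph and for long horizons, the last two results are optimal up to logarithmic factors, as is the term $\alpha_f/\Delta$ for small gaps.

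## Introduction

In graphical bandits (Mannor and Shamir 2011), a learner repeatedly plays one of $K$ arms and also sees the rewards of its neighbors in a known undirected graph. These side observations reduce the regret from order $\sqrt{KT}$ to $\tilde O(\sqrt{\alpha T})$, where $\alpha$ is the independence number. Lu, Wang, and Zhang (2021) showed that the benefit survives corruption. If stochastic rewards are altered by a total amount $C$, their algorithm Elise has $O(\alpha\ln K\ln T+\alpha C)$ regret, with gap-dependent factors suppressed.

In that model, corruption is attached to rewards, and every edge transmits faithfully. Elise relies on this: it plays only an independent set, and may learn about every other arm from a single neighbor. Yet the edges are often the least reliable part of the problem. An edge between two advertisements records a guess that they attract the same users. An edge in a social network lets one account speak for another. A wrong guess or a dishonest account can stay wrong forever.

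One such edge is enough to defeat Elise. Take two adjacent arms with rewards $1/2$ and $1$, and let the first always report reward $0$ for the second. With ties broken by index, Elise never plays the second arm. Improving the dependence on $C$ does not help, since this edge must be charged $\Omega(T)$ corruption. Discarding all side observations is safe, but brings back the dependence on $K$. This leads to our question: *how much of the value of a feedback graph remains when some unknown edges lie forever?*

We allow each arm up to $f$ lying neighbors, so there may be $fK$ corrupted edges in all. The answer is given by $\alpha_f$, the largest number of arms that induce a subgraph of maximum degree at most $f$.

- For corrupted stochastic rewards, a variant of Elise has $\tilde O(\alpha_f/\Delta)+O(C)$ regret (Theorem 1).
- For arbitrary rewards, $\tilde O(\sqrt{\alpha_fT})$ regret is attainable in polynomial time against an adaptive adversary (Theorem 2). This is our main result. The difficulty is that the learner hears only one witness per round, so it can never compare two reports of the same reward.
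- Without knowledge of $f$, one can attain $\tilde O(B+\alpha_fT/B)$ regret for every $f$ simultaneously (Theorem 3).
- Lower bounds hold graph by graph, with only $f$ corrupted edges in total (Theorem 4).

For example, on a complete graph with $f<K$ and a long horizon, the minimax regret is $\tilde\Theta(\sqrt{(f+1)T})$. A learner that insists on $\tilde O(\sqrt T)$ regret when nobody lies pays $\tilde\Theta((f+1)\sqrt T)$ instead. To our knowledge, these are the first regret bounds that exploit a feedback graph whose edges can lie persistently and arbitrarily.

## Related Work

### Graphical Bandits with Corruptions

Budgeted corruption was introduced by Lykouris, Mirrokni, and Paes Leme (2018). Elise extends the BARBAR algorithm of Gupta, Koren, and Talwar (2019) to graphs. Later guarantees use regularized leaders (Erez and Koren 2021; Ito, Tsuchiya, and Honda 2022; Dann, Wei, and Zimmert 2023) or epochs of fixed length (Hu and Chen 2025). The best of them pay an additive $O(C)$ for corruption. All are vacuous when $C=\Omega(T)$ is charged for a lying edge.

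### Imperfect Side Observations

Wu, György, and Szepesvári (2015) and Kocák, Neu, and Valko (2016) allow side observations with zero-mean noise whose strength is revealed to the learner. Castiglioni, Lunghi, and Marchesi (2026) allow a uniformly small misspecification. Cohen, Hazan, and Koren (2016) and Ghari and Shen (2021) study uncertainty about which rewards will be observed. In our setting, the errors are biased, may be large, and occur on unknown edges.

### Byzantine Faults

Bounding the number of faults in each neighborhood is standard in distributed computing (Koo 2004). Byzantine agents have been studied in stochastic optimization (Alistarh, Allen-Zhu, and Li 2018) and cooperative bandits (Zhu et al. 2023). There, many agents report in parallel on a fixed stochastic problem. Here the witnesses are the arms themselves: hearing one requires playing it, and the rewards may change arbitrarily between hearings.

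## Problem Setup

Let $G$ be a known undirected graph on $[K]$, and assume $K,T\ge2$. Write $N(a)$ for the neighbors of $a$, and $\phi(a)=N(a)\cup\{a\}$. Before play, the adversary secretly chooses sets $F(a)\subseteq N(a)$ with $|F(a)|\le f$. A pair $(u,a)$ with $u\in F(a)$ is a *corrupted edge*. Round $t$ proceeds as follows.

1. Knowing the past, the adversary chooses rewards $\tilde r_t\in[0,1]^K$ and reports $y_t(u,a)\in[0,1]$ for $u\in\phi(a)$. These must satisfy $y_t(u,a)=\tilde r_t(a)$ whenever $u\notin F(a)$.
2. Using fresh randomness, the learner plays $I_t$, earns $\tilde r_t(I_t)$, and sees $y_t(I_t,a)$ for all $a\in\phi(I_t)$.

In particular, the learner always sees the reward it earns. For *arbitrary rewards*, the regret is
$$\widetilde{\mathrm R}(T)=\max_{a}\sum_{t=1}^T\big(\tilde r_t(a)-\tilde r_t(I_t)\big).$$

For *corrupted stochastic rewards*, each round begins with a draw $r_t\in[0,1]^K$ that is independent of the past and has mean $\mu$. The adversary sees $r_t$ before Step 1. With $\Delta(a)=\max_b\mu(b)-\mu(a)$, define
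$$\mathrm R(T)=\sum_{t=1}^T\Delta(I_t),\qquad C=\sum_{t=1}^T\max_a|\tilde r_t(a)-r_t(a)|.$$
The learner does not know $C$, and lies on corrupted edges are not charged to it. We assume that some arm is sub-optimal and write $\Delta$ for the smallest positive gap. The case $f=0$ is the model of Lu, Wang, and Zhang (2021).

**Definition 1 (Dependence Number; Fink and Jacobson 1985).** *The number $\alpha_f$ is the largest size of a set $S\subseteq[K]$ in which every vertex has at most $f$ neighbors in $S$.*

**Definition 2 (Degenerate Set).** *A set is $d$-degenerate if it can be ordered so that each of its vertices has at most $d$ earlier neighbors in the set.*

Greedy coloring gives $\alpha=\alpha_0\le\alpha_f\le(f+1)\alpha$. Disjoint large cliques attain the upper bound. Complete multipartite graphs attain the lower bound for all $f\le\alpha/2$. Throughout, $\tilde O$ hides factors polylogarithmic in $K$, $T$, and the inverse failure probability.

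## Algorithms

### Corrupted Stochastic Rewards

Elise scans the arms from best to worst and skips an arm as soon as one of its neighbors has been selected. Our first algorithm, Quorum, skips an arm only after $2f+1$ neighbors have been selected, and takes the median of their reports. Every skipped arm therefore has an honest majority of witnesses that look at least as good as it does. As in Hu and Chen (2025), epoch lengths are fixed in advance. The sampling probabilities have the form used in Tsallis-INF (Zimmert and Seldin 2019).

**Algorithm 1: Quorum** (input: $f$, $T$, $\delta\in(0,1)$)

Set $\lambda=256\ln(4K^2\delta^{-1}\log_2(2T))$ and $\tilde\Delta_0\equiv0$. For $m=1,2,\dots$, until round $T$:

1. Start with $S_m=\varnothing$ and scan the arms in nondecreasing order of $\tilde\Delta_{m-1}$. If $a$ has at most $2f$ neighbors in $S_m$, add it and set $\mathcal W_m(a)=\{a\}$. Otherwise let $\mathcal W_m(a)$ consist of $2f+1$ of those neighbors.
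2. For $2^m$ rounds, sample from $p_m(a)=\lambda2^{-m}(\tilde\Delta_{m-1}(a)+\epsilon_m)^{-2}$ on $S_m$, where $\epsilon_m>0$ makes the probabilities sum to one.
3. For each $a$ and $u\in\mathcal W_m(a)$, compute
$$\bar y_m(u,a)=\min\Big\{1,\ \frac1{2^mp_m(u)}\sum_{t\text{ in epoch }m}\mathbb 1\{I_t=u\}\,y_t(u,a)\Big\}.$$
4. Let $\bar r_m(a)$ be the median of these values over $u\in\mathcal W_m(a)$. Set $\tilde\Delta_m(a)=\max_b\bar r_m(b)-\bar r_m(a)$.

The number $\epsilon_m$ exists because the first arm scanned has estimated gap zero.

**Theorem 1.** *Let $H_f$ be the maximum of $\sum_{a\in S:\Delta(a)>0}1/\Delta(a)$ over $2f$-degenerate sets $S$. Then $H_f\le16\alpha_f/\Delta$, and with probability at least $1-\delta$, Quorum satisfies*
$$\mathrm R(T)\le128C+32\lambda H_f\log_2(2T)+\frac{2^{14}\lambda\alpha_f}{\Delta}.$$

**Remark 1.** For $f=0$, Step 1 is the independent set construction of Elise, and $H_0$ is the sum of inverse gaps in its regret bound. The coefficient of $C$ depends on neither the graph nor $f$.

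### Arbitrary Rewards

With arbitrary rewards, we use exponential weights. Its distribution $p_t$ changes every round, and so does the share of the evidence that comes from liars. Our second algorithm, Jury, handles this with three devices. Set
$$k=\lceil20(f+1)\ln(20KT)\rceil,\qquad n=\lceil60KT(K+\ln(2/\delta))\rceil,$$
$$L=\ln(8nK^2T/\delta),\qquad\Lambda=24L\ln(2K).$$

For later use with unknown $f$, Jury receives a number $w_t\in(0,1]$ at the start of round $t$. It is then allowed to play with probability $w_t$, and $O_t$ is the indicator of that event. When Jury runs alone, $w_t=O_t=1$. Time is divided into *runs*, each with a parameter $\beta\in(0,1]$. All sums and maxima over time in (3)–(5) begin at the start of the current run.

**Panels.** As in group testing (Kautz and Singleton 1964), we pool the witnesses. Draw $J_1,\dots,J_n\subseteq[K]$ by including each arm in each panel independently with probability $1/(20(f+1))$. Let $J_i(a)=\{a\}\cup(J_i\cap N(a))$. List the neighbors $u_1,u_2,\dots$ of $a$ in nonincreasing order of $p_t$, and define
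$$q_t(a)=p_t(a)+\sum_{j=1}^{\lfloor|N(a)|/k\rfloor}p_t(u_{jk}),\qquad Q_t=\sum_a\frac{p_t(a)}{q_t(a)}.\tag{1}$$
Panel $i$ is *light* for $a$ in round $t$ if $p_t(J_i(a))<q_t(a)$. We will show that, however $p_t$ evolves, most panels contain no member of $F(a)$ and are never light for $a$. Each panel forms an estimate with implicit exploration (Kocák et al. 2014), and each arm has a bonus in the style of Exp3.P (Auer et al. 2002):
$$\hat r_t^i(a)=\frac{O_t\mathbb 1\{I_t\in J_i(a)\}\,y_t(I_t,a)}{w_tp_t(J_i(a))+\beta},\qquad b_t(a)=\frac{\beta}{w_tq_t(a)+\beta}.\tag{2}$$

**Two tests.** Each arm keeps a set of active panels, denoted by $\mathcal A_t(a)$ at the time of play in round $t$. Let $\hat r_t(a)$ be the average of $\hat r_t^i(a)$ over $\mathcal A_t(a)$, or zero if this set is empty. To compete with $a$, we need the sum of these estimates to be accurate. To account for our own reward, we need their sum weighted by $p_t(a)$ to be accurate too. So for each of the two weight sequences $\omega_s=1$ and $\omega_s=p_s(a)$, we keep scores and a tolerance:
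$$D_t^{i,\omega}(a)=\sum_{s\le t}\mathbb 1\{i\in\mathcal A_s(a)\}\,\omega_s\big(\hat r_s^i(a)-\hat r_s(a)\big),\tag{3}$$
$$\theta_t^\omega(a)=2\sum_{s\le t}\omega_sb_s(a)+\frac{2L}\beta\max_{s\le t}\omega_s.\tag{4}$$
Panels with large scores are dismissed. Filtering by cumulative deviation is an idea of Alistarh, Allen-Zhu, and Li (2018).

**An entry fee.** Let $P_t(a)=\max_{s\le t}p_s(a)$. The weighted test tolerates an error of order $P_t(a)L/\beta$ on every arm, and $\sum_aP_t(a)$ can be of order $K$. We recover this loss by charging an arm whenever its probability sets a new record:
$$\gamma_t(a)=\frac{8L}\beta\Big(1-\frac{P_{t-1}(a)}{P_t(a)}\Big).\tag{5}$$
This is a relative of the negative regret terms used in model selection (Agarwal et al. 2017; Foster et al. 2020), which favor an algorithm whose probability reaches a new low.

**Algorithm 2: Jury** (input: $f$, $T$, $\delta\in(0,1)$)

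To *start a run* in round $t$, set $\beta=\min\{1,\sqrt{\Lambda/(AT)}\}$, $\eta=\beta/(16L)$, and $p_t\equiv P_{t-1}\equiv1/K$. Reset all scores and activate all panels for all arms.

Draw the panels, set $A=1$, and start a run. In each round $t$:

1. While $Q_t/w_t>A$, replace $A$ by $4A$ and start a new run.
2. For each arm, dismiss the panels that are light for it.
3. If $O_t=1$, play $I_t\sim p_t$. In either case, compute (2)–(5).
4. For each arm $a$, dismiss every panel $i$ with $|D_t^{i,\omega}(a)|>3\theta_t^\omega(a)$ for either weight sequence.
5. Set $p_{t+1}(a)\propto p_t(a)e^{\eta g_t(a)}$, where $g_t=\hat r_t+4b_t-\gamma_t$.

**Theorem 2.** *Let $\Gamma=336\,\alpha_f\ln(20KT)$. For arbitrary rewards, with probability at least $1-2\delta$, Jury running alone satisfies*
$$\widetilde{\mathrm R}(T)\le44\sqrt{\Lambda\Gamma T}+\sqrt{2T\ln(1/\delta)}=O\Big(\sqrt{\alpha_fT\ln^3(KT/\delta)}\Big).$$

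**Remark 2.** Jury uses $O(nK^2)$ arithmetic operations per round. Neither algorithm computes $\alpha_f$.

### Unknown Number of Corrupted Edges

We combine copies of Jury using a log-barrier master, following Agarwal et al. (2017), with a bonus in the manner of Foster et al. (2020). The master uses only earned rewards, which corrupted edges cannot alter.

**Algorithm 3** (input: $T$, $B>0$)

Let $Z=1+\lceil\log_2K\rceil$. For $j=0,\dots,Z-1$, run a copy of Jury with $f_j=2^j-1$ and $\delta=1/T$. Let $\Omega$ be the set of distributions on the copies with all entries at least $1/(ZT)$. Start with $w_1$ uniform and $W_0\equiv Z$. In round $t$:

1. Give $w_t(j)$ to each copy $j$. Draw $j_t\sim w_t$ and let copy $j_t$ play.
2. Set $W_t(j)=\max_{s\le t}1/w_s(j)$ and
$$\hat\ell_t(j)=\frac{\mathbb 1\{j_t=j\}(1-\tilde r_t(I_t))}{w_t(j)},\qquad h_t(j)=\frac B2\big(W_t(j)-W_{t-1}(j)\big).$$
3. Let $w_{t+1}$ minimize $\langle w,\hat\ell_t-h_t\rangle+B\,\Psi(w,w_t)$ over $\Omega$, where $\Psi$ is the Bregman divergence of $-\sum_j\ln w(j)$.

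**Theorem 3.** *For arbitrary rewards and every $0\le f<K$, Algorithm 3 satisfies*
$$\mathbb E\,\widetilde{\mathrm R}(T)=O\Big(B\ln K\ln T+\frac{\alpha_fT\ln^3(KT)}B\Big).$$

### Lower Bounds

**Theorem 4.** *Fix $G$ and $f$ with $\alpha_f\ge2$, and fix any learner. Let $\mathcal R_f$ be the supremum of $\mathbb E\,\mathrm R(T)$ over stochastic instances with $C=0$ and at most $f$ corrupted edges in total. Let $\mathcal R_0$ be the same quantity with no corrupted edge.*

*(i) If $T\ge11\alpha_f^3$, then $\mathcal R_f\ge\sqrt{\alpha_fT}/32$.*

*(ii) If $\mathcal R_0\le B$ and $B\ge\alpha_f^2/10$, then $\mathcal R_f\ge\alpha_fT/(490B)-B$.*

*(iii) For $0<\Delta\le1/(4\alpha_f)$, one such instance with minimum gap $\Delta$ has*
$$\mathbb E\,\mathrm R(T)\ge\min\Big\{\sqrt T,\ \frac{\alpha_f}{45\Delta}\ln\frac{\Delta\sqrt T}8\Big\}.$$

**Remark 3.** On these instances $\mathbb E\,\widetilde{\mathrm R}(T)\ge\mathbb E\,\mathrm R(T)$. Hence the minimax regret is $\tilde\Theta(\sqrt{\alpha_fT})$ for $T\ge11\alpha_f^3$. A horizon condition of this kind is needed even for $f=0$ (Kocák and Carpentier 2023). The excluded case $\alpha_f=1$ is ordinary prediction with expert advice.

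**Remark 4.** Taking $B\ge\sqrt{\alpha T}$ in Theorem 3 gives $\tilde O(B)$ regret when nobody lies. Part (ii) shows that, for long horizons, the accompanying term $\alpha_fT/B$ is unavoidable. Trade-offs of this product form go back to Lattimore (2015).

## Theoretical Analysis

### Preliminaries

All our upper bounds reach $\alpha_f$ through the following lemma.

**Lemma 1.** *Let $x\in[0,1]^K$ and $d\ge(f+1)/4$. Suppose the arms are ordered so that $\sum_{u\in N(a),\,u\prec a}x(u)\le d$ whenever $x(a)>0$. Then $\sum_ax(a)\le8d\alpha_f/(f+1)$. In particular, every $2f$-degenerate set has at most $16\alpha_f$ elements, and $Q_t\le\Gamma$ for every positive distribution $p_t$.*

*Proof.* Let $X=\sum_ax(a)$ and $s=(f+1)/(4d)\le1$. Select each arm $a$ independently with probability $sx(a)$. The selected set has expected size $sX$ and spans at most $s^2dX$ edges in expectation. Delete its vertices of degree at least $f+1$. Their number is at most $2/(f+1)$ times the number of edges, and at most $\alpha_f$ vertices remain. Thus
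$$\alpha_f\ge sX-\frac{2s^2dX}{f+1}=\frac{sX}2,$$
which is the first claim. For a $2f$-degenerate set, take $x$ to be its indicator and $d=2(f+1)$.

For $Q_t$, take $x=p_t/q_t\le1$ and order the arms by nonincreasing $q_t$. Fix $a$. Its neighbors $u_1,\dots,u_{k-1}$ contribute at most $k-1$ to the sum in the hypothesis. For $i\ge k$ we have $p_t(u_i)\le p_t(u_{k\lfloor i/k\rfloor})$, so the remaining neighbors have total probability at most $kq_t(a)$. Those that precede $a$ satisfy $x(u)\le p_t(u)/q_t(a)$, so they contribute at most $k$. Taking $d=2k$ gives $Q_t\le16k\alpha_f/(f+1)\le\Gamma$. ∎

We use the following standard form of Freedman's (1975) inequality. It follows from $e^x\le1+x+x^2$ for $|x|\le1$ and the maximal inequality for nonnegative supermartingales.

**Lemma 2.** *Let $X_s$ be martingale differences with $|X_s|\le1/\beta$ and conditional variances $v_s$, and let $z>0$. With probability at least $1-2e^{-z}$, for all $t$,*
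$$\Big|\sum_{s\le t}X_s\Big|\le\beta\sum_{s\le t}v_s+\frac z\beta.$$

For Quorum, let $M\le\log_2(2T)$ be the number of epochs and $C_m$ the corruption in epoch $m$. Define
$$\bar\epsilon_m=\sqrt{16\alpha_f\lambda2^{-m}},\qquad\rho_0=0,\qquad\rho_m=\frac{\rho_{m-1}}4+\frac{2C_m}{2^m}.$$
For a run of Jury, define $V=\sum_t\langle p_t,b_t\rangle$, with the sum taken over the run. The next two propositions state that the estimates are accurate. They are proved in Appendices A and B.

**Proposition 1.** *With probability at least $1-\delta/2$, Quorum satisfies, for all $a$ and $0\le m<M$,*
$$|\tilde\Delta_m(a)-\Delta(a)|\le\Delta(a)/2+\bar\epsilon_m+\rho_m.$$

**Proposition 2.** *For any adaptively chosen $w_t$, with probability at least $1-\delta$, every run of Jury has the following properties.*

*(i) For all arms $a$, all rounds $t$ of the run, and both weight sequences,*
$$\Big|\sum_{s\le t}\omega_s\big(\hat r_s(a)-\tilde r_s(a)\big)\Big|\le2\theta_t^\omega(a).$$

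*(ii) $\beta^2\sum_t\langle p_t,\hat r_t^2\rangle\le2\beta V+L$, where the square is coordinatewise.*

### Proof of Theorem 1

Lemma 1 gives the bound on $H_f$. Since $\Delta(I_t)\in[0,1]$, its conditional variance is at most its conditional mean. Lemma 2 with $\beta=1$ therefore gives, with probability at least $1-\delta/2$,
$$\mathrm R(T)\le2\sum_{m=1}^M2^m\sum_{a\in S_m}p_m(a)\Delta(a)+\frac\lambda{256}.\tag{6}$$
On the event of Proposition 1, we split the terms of the double sum with $\Delta(a)>0$ into three cases.

1. $\Delta(a)\le8\bar\epsilon_{m-1}$. In epoch $m$, these arms together contribute at most $8\cdot2^m\bar\epsilon_{m-1}=256\alpha_f\lambda/\bar\epsilon_{m-1}$. The case occurs only while $1/\bar\epsilon_{m-1}\le8/\Delta$. Summing a geometric series of ratio $\sqrt2$ gives at most $7168\,\alpha_f\lambda/\Delta$.
2. $\Delta(a)\le8\rho_{m-1}$. These arms contribute at most $16\cdot2^{m-1}\rho_{m-1}$ in epoch $m$. Since $2^m\rho_m=2\sum_{s\le m}2^{s-m}C_s$, the total is at most $64C$.
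3. Otherwise, Proposition 1 gives $\tilde\Delta_{m-1}(a)\ge\Delta(a)/4$, so $2^mp_m(a)\Delta(a)\le16\lambda/\Delta(a)$. Each $S_m$ is $2f$-degenerate, so the total is at most $16\lambda MH_f$.

Substituting these bounds into (6) proves the theorem. ∎

### Proof of Theorem 2

We prove a statement for general $w_t$. Let $W=\max_{t\le T}1/w_t$. On the event of Proposition 2, we claim that
$$\max_a\sum_{t=1}^T\big(\tilde r_t(a)-\langle p_t,\tilde r_t\rangle\big)\le44\sqrt{\Lambda\Gamma TW}.\tag{7}$$

Fix an arm $a^*$ and a nonempty run. Sums over $t$ now range over this run, and $P(a)$ is the last value of $P_t(a)$ in it. The fee is nonzero only when $p_t(a)=P_t(a)$. Together with $1-1/x\le\ln x$, this gives
$$\sum_tp_t(a)\gamma_t(a)=\frac{8L}\beta\Big(P(a)-\frac1K\Big),\qquad\sum_t\gamma_t(a)\le\frac{8L\ln K}\beta.\tag{8}$$

We have $0\le\hat r_t\le1/\beta$, $0\le b_t\le1$, $0\le\gamma_t\le8L/\beta$, and $L\ge2$. Hence, coordinatewise, $\eta|g_t|\le1$ and
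$$\eta g_t^2\le\eta\big(2\hat r_t^2+32b_t^2+\gamma_t^2\big)\le2\eta\hat r_t^2+b_t+\gamma_t/2.$$
The usual potential argument for exponential weights yields
$$\begin{aligned}\sum_tg_t(a^*)&\le\frac{\ln K}\eta+\sum_t\langle p_t,\ g_t+\eta g_t^2\rangle\\&\le\frac{16L\ln K}\beta+\sum_t\langle p_t,\ \hat r_t-\gamma_t/2\rangle+5V+2\eta\sum_t\langle p_t,\hat r_t^2\rangle.\end{aligned}\tag{9}$$

For the left side, Proposition 2(i) with $\omega_s=1$ and (8) give
$$\sum_tg_t(a^*)\ge\sum_t\tilde r_t(a^*)-\frac{4L}\beta-\frac{8L\ln K}\beta.$$
For the right side, apply Proposition 2(i) with $\omega_s=p_s(a)$ and sum over $a$. By (8), the fee cancels the term involving $\sum_aP(a)$:
$$\begin{aligned}\sum_t\langle p_t,\hat r_t-\gamma_t/2\rangle&\le\sum_t\langle p_t,\tilde r_t\rangle+4V+\frac{4L}\beta\sum_aP(a)-\frac{4L}\beta\Big(\sum_aP(a)-1\Big)\\&=\sum_t\langle p_t,\tilde r_t\rangle+4V+\frac{4L}\beta.\end{aligned}$$
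By Proposition 2(ii), the last term of (9) is at most $V/(4L)+1/(8\beta)\le V+L/\beta$. Step 1 of Jury ensures $V\le\beta\sum_tQ_t/w_t\le\beta AT$. Altogether,
$$\sum_t\big(\tilde r_t(a^*)-\langle p_t,\tilde r_t\rangle\big)\le\frac{24L\ln K+9L}\beta+10V\le\frac\Lambda\beta+10\beta AT.$$
If $\Lambda\le AT$, the right side equals $11\sqrt{\Lambda AT}$. Otherwise the left side is at most $T\le\sqrt{\Lambda AT}$, so the same bound holds.

By Lemma 1, $A$ increases only when $A<\Gamma W$, so $A\le4\Gamma W$ throughout. Different runs use different powers of four. The sum of $\sqrt A$ over runs is therefore at most $4\sqrt{\Gamma W}$, which proves (7).

When Jury runs alone, $W=1$. Azuma's inequality bounds $\sum_t(\langle p_t,\tilde r_t\rangle-\tilde r_t(I_t))$ by $\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$. ∎

### Proof of Theorem 3

Let $j^*$ be the least index with $f_{j^*}\ge f$. Then $f_{j^*}\le2f$, so $\alpha_{f_{j^*}}\le16\alpha_f$ by Lemma 1. Let $p_t$, $\Lambda$, and $\Gamma$ refer to this copy. We have $\Lambda\Gamma=O(\alpha_f\ln^3(KT))$, and (7) holds with probability at least $1-1/T$ for $W=W_T(j^*)$.

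Put $v_t=\hat\ell_t-h_t$ and $x_{t,j}=w_t(j)v_t(j)/B$. Observe that
$$w_t(j)h_t(j)=\frac B2\Big(1-\frac{W_{t-1}(j)}{W_t(j)}\Big).$$
Thus $x_{t,j}\ge-1/2$ and $\sum_t\langle w_t,h_t\rangle\le\frac12BZ\ln T$. For any $u\in\Omega$, optimality of $w_{t+1}$ gives
$$\langle w_{t+1}-u,v_t\rangle\le B\big[\Psi(u,w_t)-\Psi(u,w_{t+1})-\Psi(w_{t+1},w_t)\big].$$
Maximizing over each coordinate of $w_{t+1}$ separately gives
$$\langle w_t-w_{t+1},v_t\rangle-B\Psi(w_{t+1},w_t)\le B\sum_j\big(x_{t,j}-\ln(1+x_{t,j})\big)\le B\sum_jx_{t,j}^2\le\frac1B+\frac{\langle w_t,h_t\rangle}2.$$

Choose $u=(1-1/T)e_{j^*}+\mathbf 1/(ZT)$. Then $\Psi(u,w_1)\le Z\ln T$ and $\sum_t\langle u,h_t\rangle\ge B(W-Z)/4$. Adding the last two displays and summing over $t$, we obtain
$$\sum_t\langle w_t-u,\hat\ell_t\rangle\le2BZ\ln T+\frac TB-\frac{B(W-Z)}4.$$
The conditional mean of $\hat\ell_t(j)$ lies in $[0,1]$ for every $j$, and equals $1-\langle p_t,\tilde r_t\rangle$ for $j=j^*$. Also $\langle w_t,\hat\ell_t\rangle=1-\tilde r_t(I_t)$. Take expectations and add (7). Replacing $u$ by $e_{j^*}$ costs at most $1$, and so does the failure event of (7). Hence
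$$\mathbb E\,\widetilde{\mathrm R}(T)\le2+2BZ\ln T+\frac{BZ}4+\frac TB+\mathbb E\Big[44\sqrt{\Lambda\Gamma TW}-\frac{BW}4\Big].$$
The bracket is at most $44^2\Lambda\Gamma T/B$ for every $W$, which proves the theorem. ∎

### Proof of Theorem 4

Let $S$ attain $\alpha_f$, and fix $a_0\in S$ and $0<\epsilon\le1/(4\alpha_f)$. In instance $\nu$, nobody lies and the rewards are independent Bernoulli variables. Their means are $1/2$ at $a_0$, $1/2-\epsilon$ on the rest of $S$, and $0$ outside $S$.

Let $R$ be the expected regret on $\nu$. The expected number of plays outside $S$ is at most $2R$. Some $a\in S\setminus\{a_0\}$ is played at most $R/(\epsilon(\alpha_f-1))\le2R/(\epsilon\alpha_f)$ times in expectation.

Form $\nu'$ by raising the mean of $a$ to $1/2+\epsilon$ and setting $F(a)=N(a)\cap S$, which has at most $f$ elements. These neighbors report independent Bernoulli$(1/2-\epsilon)$ rewards for $a$. Let $R'$ be the expected regret on $\nu'$. Both instances have minimum gap $\epsilon$.

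The observation laws differ only when the learner plays $a$ or an arm outside $S$. Since $\epsilon\le1/8$, each such round has relative entropy at most $4\epsilon^2/(1/4-\epsilon^2)\le18\epsilon^2$. By the chain rule, the laws of the learner's history satisfy
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})\le18\epsilon^2\Big(\frac{2R}{\epsilon\alpha_f}+2R\Big)\le\frac{45\epsilon R}{\alpha_f}.$$
Let $E$ be the event that $a_0$ is played at most $T/2$ times. The regret is at least $\epsilon T/2$ on $E$ under $\nu$, and on $E^c$ under $\nu'$. The Bretagnolle–Huber inequality, $\mathbb P_\nu(E)+\mathbb P_{\nu'}(E^c)\ge\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári 2020, Theorem 14.2), gives
$$R+R'\ge\frac{\epsilon T}4\exp\Big(-\frac{45\epsilon R}{\alpha_f}\Big).\tag{10}$$

For (ii), take $\epsilon=\alpha_f/(45B)\le1/(4\alpha_f)$ and use $180e<490$. For (i), let $B=\sqrt{\alpha_fT}/32\ge\alpha_f^2/10$. Either $\mathcal R_f\ge\mathcal R_0>B$, or (ii) gives $\mathcal R_f\ge(1024/490-1)B\ge B$. For (iii), take $\epsilon=\Delta$. If both $R$ and $R'$ are below $\sqrt T$, solving (10) for $R$ gives the stated bound. ∎

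**Remark 5.** It is essential that the learner sees its own reward. If $F(a)$ could contain $a$, then $f=1$ would force $\Omega(T^{2/3})$ regret on every graph. Indeed, take $S=\{a_0,a\}$ above, and in $\nu$ let $a$ report Bernoulli$(1/2+\epsilon)$ rewards for itself. Only plays outside $S$ now distinguish the instances. Thus $R+R'\ge\frac14\epsilon Te^{-36\epsilon^2R}$, and $\epsilon=T^{-1/3}/8$ gives the claim.

## Conclusion and Future Work

A feedback graph remains useful when every arm has $f$ neighbors that lie without limit. Over long horizons, the minimax regret changes from $\tilde\Theta(\sqrt{\alpha T})$ to $\tilde\Theta(\sqrt{\alpha_fT})$. Budgeted corruption of stochastic rewards adds only $O(C)$, and we determined the price of not knowing $f$ up to logarithmic factors.

Several questions remain. We have not determined the logarithmic factors or the minimax regret for $T\ll\alpha_f^3$. Theorems 1 and 2 use different algorithms, and a single algorithm achieving both would be of interest. Finally, Jury uses polynomially many panels, and a practical version would need far fewer.

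## A Proof of Proposition 1

We first bound the error of the medians.

**Lemma 3.** *With probability at least $1-\delta/2$, for all $a$ and $1\le m<M$,*
$$|\bar r_m(a)-\mu(a)|\le\frac{\tilde\Delta_{m-1}(a)+\epsilon_m}8+\frac{C_m}{2^m}.$$

*Proof.* Condition on the history before epoch $m$, and fix $a$ and $u\in\mathcal W_m(a)\setminus F(a)$. Write $p=p_m(u)$ and $\sigma=\tilde\Delta_{m-1}(u)+\epsilon_m$, so that $2^mp=\lambda/\sigma^2$. We claim that, with probability at least $1-2e^{-\lambda/256}$,
$$|\bar y_m(u,a)-\mu(a)|\le\sigma/8+C_m/2^m.\tag{11}$$
This is trivial for $\sigma\ge8$. Otherwise, for $t$ in the epoch, let
$$X_t=\big(\mathbb 1\{I_t=u\}-p\big)\tilde r_t(a)+p\big(r_t(a)-\mu(a)\big).$$
Given the history before round $t$, the two summands have mean zero and are uncorrelated. Thus $X_t$ is a martingale difference with $|X_t|\le2$ and conditional variance at most $p(1-p)+p^2=p$. Lemma 2 with $\beta=\sigma/16$ and $z=\lambda/256$ gives $|\sum_tX_t|\le2^mp\,\sigma/8$. Before clipping, the error of $\bar y_m(u,a)$ equals
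$$\frac1{2^mp}\sum_tX_t+\frac1{2^m}\sum_t\big(\tilde r_t(a)-r_t(a)\big).$$
Clipping cannot increase the error, so (11) follows.

A union bound over at most $K^2M$ triples $(u,a,m)$ has total failure probability at most $\delta/2$. Every witness $u$ of $a$ satisfies $\tilde\Delta_{m-1}(u)\le\tilde\Delta_{m-1}(a)$, and a strict majority of the witnesses lie outside $F(a)$. The median therefore lies in the claimed interval. ∎

We now prove Proposition 1 by induction on $m$. The case $m=0$ holds because $\bar\epsilon_0\ge1$. For $m\ge1$, Lemma 1 gives $|S_m|\le16\alpha_f$, so $\epsilon_m\le\bar\epsilon_m$. Lemma 3 and the induction hypothesis imply, for all $a$,
$$|\bar r_m(a)-\mu(a)|\le\frac{\Delta(a)}2+\xi,\qquad\text{where }\ \xi=\frac{\bar\epsilon_{m-1}+\rho_{m-1}+\bar\epsilon_m}8+\frac{C_m}{2^m}.$$
It follows that $|\max_b\bar r_m(b)-\max_b\mu(b)|\le\xi$. Hence $|\tilde\Delta_m(a)-\Delta(a)|\le\Delta(a)/2+2\xi$. Finally, $2\xi=\frac{1+\sqrt2}4\bar\epsilon_m+\rho_m\le\bar\epsilon_m+\rho_m$. ∎

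## B Proof of Proposition 2

Call panel $i$ *good* for arm $a$ in a run if $J_i\cap F(a)=\varnothing$ and $i$ is not light for $a$ in any round of the run.

**Lemma 4.** *With probability at least $1-\delta/2$ over the panels, the following holds for every possible sequence $p_1,\dots,p_T$: each arm has at least $4n/5$ good panels in each run.*

*Proof.* A random panel meets a fixed set of size at most $f$ with probability at most $1/20$. It misses a fixed set of size $k$ with probability at most $1/(20KT)$. A binomial variable with mean at most $z$ exceeds $2z$ with probability at most $e^{-z/3}$. We take a union bound over at most $2^K$ sets. Except with probability $2^Ke^{-n/(60KT)}\le\delta/2$:

- every set of size at most $f$ meets at most $n/10$ panels;
- every set of size $k$ is missed by at most $n/(10KT)$ panels.

Fix $a$ and $t$, and cut the sorted list $u_1,u_2,\dots$ into consecutive blocks of length $k$. A panel that meets the $j$-th complete block receives probability at least $p_t(u_{jk})$ from it. By (1), a panel that meets every complete block is not light. There are at most $K$ blocks, so at most $n/(10T)$ panels are light for $a$ in one round, and at most $n/10$ in a run. At most $n/10$ further panels meet $F(a)$. ∎

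Next we show that panels without liars are accurate while they are active.

**Lemma 5.** *With probability at least $1-\delta/2$, every run satisfies Proposition 2(ii) and the following. For all $a$, all $i$ with $J_i\cap F(a)=\varnothing$, all rounds $t$ of the run with $i\in\mathcal A_t(a)$, and both weight sequences,*
$$\Big|\sum_{s\le t}\omega_s\big(\hat r_s^i(a)-\tilde r_s(a)\big)\Big|\le\theta_t^\omega(a).\tag{12}$$

*Proof.* Condition on the panels and on the history at the start of a run. This fixes $\beta$. All martingale differences below are set to zero after the run ends. Let $\mathbb E_s$ condition on everything preceding the learner's draws in round $s$, including $\tilde r_s$ and $y_s$.

If $i\in\mathcal A_s(a)$, then $i$ is not light, so $\pi:=w_sp_s(J_i(a))\ge w_sq_s(a)$. Whether or not the panel contains a liar,
$$\mathbb E_s\big[\hat r_s^i(a)^2\big]\le\frac{\pi}{(\pi+\beta)^2}\le\frac{b_s(a)}\beta.\tag{13}$$
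If moreover $J_i\cap F(a)=\varnothing$, then $\mathbb E_s\hat r_s^i(a)=\tilde r_s(a)\pi/(\pi+\beta)$, which is within $b_s(a)$ of $\tilde r_s(a)$.

Fix such a panel and predictable weights $\zeta_s\in[0,1]$. Apply Lemma 2 to $\mathbb 1\{i\in\mathcal A_s(a)\}\zeta_s(\hat r_s^i(a)-\mathbb E_s\hat r_s^i(a))$. With probability at least $1-2e^{-L}$, for all $t$ with $i\in\mathcal A_t(a)$,
$$\Big|\sum_{s\le t}\zeta_s\big(\hat r_s^i(a)-\tilde r_s(a)\big)\Big|\le2\sum_{s\le t}\zeta_sb_s(a)+\frac L\beta.\tag{14}$$
The choice $\zeta_s=1$ gives (12) for the first weight sequence. For the second, use $\zeta_s=\mathbb 1\{p_s(a)\le c\}\,p_s(a)/c$ for each power of two $c\in[1/K,1]$. Given $t$, choose $c$ with $P_t(a)\le c<2P_t(a)$ and multiply (14) by $c$.

For Proposition 2(ii), let $Y_s=\beta^2\langle p_s,\hat r_s^2\rangle\in[0,1]$. Jensen's inequality and (13) give $\mathbb E_sY_s\le\beta\langle p_s,b_s\rangle$. The conditional variance of $Y_s$ is at most its conditional mean, so Lemma 2 with parameter $1$ gives $\sum_sY_s\le2\beta V+L$.

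There are at most $T$ nonempty runs. We have thus used Lemma 2 at most $T(nK(2+\log_2K)+1)\le2nK^2T$ times, with total failure probability at most $4nK^2Te^{-L}=\delta/2$. ∎

It remains to prove Proposition 2(i) on the events of Lemmas 4 and 5. This step is deterministic. Fix a run and an arm $a$, and drop $a$ from the notation. For either weight sequence, the scores satisfy
$$\sum_{i=1}^nD_t^{i,\omega}=0,\qquad|D_t^{i,\omega}|\le4\theta_t^\omega\quad\text{for all }i.\tag{15}$$
The identity holds because $\hat r_s$ is the average over the active panels. For the inequality, a panel that is active in round $s$ enters that round with a score of absolute value at most $3\theta_s^\omega$. Its score then changes by at most $\omega_s/\beta\le\theta_s^\omega$. After dismissal the score is frozen, while the tolerance does not decrease.

We show by induction that all good panels stay active. They are active in the first round of the run. Suppose they are active through round $t$, and set $E_t^\omega=\sum_{s\le t}\omega_s(\tilde r_s-\hat r_s)$. By (12), every good panel satisfies $|D_t^{i,\omega}-E_t^\omega|\le\theta_t^\omega$. Let $n'\ge4n/5$ be the number of good panels. By (15),
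$$n'|E_t^\omega|\le n'\theta_t^\omega+\Big|\sum_{i\text{ not good}}D_t^{i,\omega}\Big|\le n'\theta_t^\omega+4(n-n')\theta_t^\omega\le2n'\theta_t^\omega.$$
Thus $|E_t^\omega|\le2\theta_t^\omega$, which is Proposition 2(i) at time $t$. It also gives $|D_t^{i,\omega}|\le3\theta_t^\omega$ for every good panel and both weight sequences, so Step 4 dismisses no good panel. Step 2 dismisses none either, since good panels are never light. This completes the induction. ∎
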